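# On the Limits of Decomposability of Boolean Quadric and Multilinear Sets

Claude

*Autonomous unpublished manuscript*

**Abstract**

A Multilinear set is decomposable if its convex hull can be obtained by separately convexifying the Multilinear sets of certain section hypergraphs, called the parts. We derive necessary conditions for decomposability that hold for any number of parts, overlapping in any manner. For the Boolean quadric polytope, we prove that every graph has a tree decomposition each of whose bags lies in a part of every decomposition. In particular, some facet involves more nodes than the treewidth. We then show that a graph on $n$ nodes with $8\lceil\log_2 n\rceil+2$ disjoint connected dominating sets has a facet involving all of its nodes, and hence admits no decomposition into proper parts. This bound is tight up to a constant factor. It implies that a graph admitting such a decomposition has connectivity $O(\log^3 n)$. For hypergraphs of rank $r$ with $d$ disjoint connected dominating sets, we prove the weaker statement that every decomposition has a part missing at most a fraction $(r+\lceil\log_2 n\rceil)/d$ of the nodes.

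*Key words:* Multilinear polytope; Boolean quadric polytope; Decomposition; Facets; Treewidth; Connectivity

## 1 Introduction

Global solvers for nonconvex problems cannot afford to convexify all product terms of a model at once. They split these terms into groups and generate cutting planes for each group. It is therefore important to know how small the groups can be made without weakening the relaxation.

Let $G=(V,E)$ be a hypergraph, whose edges are subsets of $V$ of cardinality at least two. Its *rank* is the largest cardinality of an edge, or one if there are no edges. The *Multilinear set* of $G$ is

$$\mathcal S_G=\Big\{z\in\{0,1\}^{V\cup E}: z_e=\prod_{v\in e}z_v,\ e\in E\Big\},$$

and its convex hull is the *Multilinear polytope* $\mathrm{MP}_G$. When $G$ is a graph, this is the Boolean quadric polytope $\mathrm{QP}_G$ of Padberg [11]. For $U\subseteq V$, the *section hypergraph* $G[U]$ has node set $U$ and consists of the edges contained in $U$.

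Suppose that the hypergraphs $G[V_j]$, $j\in J$, cover all nodes and edges of $G$. Following Del Pia and Khajavirad [6], we say that they form a *decomposition* of $G$, with *parts* $V_j$, if

$$\mathrm{MP}_G=\big\{z:\ \text{the projection of } z \text{ onto } G[V_j] \text{ lies in } \mathrm{MP}_{G[V_j]} \text{ for all } j\in J\big\}.\tag{1}$$

The decomposition is *proper* if no part equals $V$. We call $G$ *indecomposable* if it has no proper decomposition.

A hypergraph is *complete* if every set of at least two nodes is an edge. The basic sufficient condition for (1) is the following.

**Theorem A** ([6, Theorems 1 and 2]). *If section hypergraphs $G_j$, $j\in J$, cover $G$, and all their pair-wise intersections equal the same complete hypergraph, then they form a decomposition of $G$.*

Further sufficient conditions appear in [7, 8]. Much less is known in the opposite direction. The converse given in [6] states that every incomplete hypergraph is the intersection of *some* two hypergraphs for which (1) fails. It does not restrict the decompositions of a given $G$. In fact, Section 3 of [6] exhibits decompositions across incomplete intersections, with many overlapping parts that are not arranged in a tree. That paper closes by asking for algorithms that exploit such decompositions. This raises two questions. Can general decompositions have smaller parts than tree-like ones? Can they exist when $G$ has no small separator? For the Boolean quadric polytope, we answer both questions in the negative.

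We briefly review the closest results. A tree decomposition yields an extended formulation of size exponential in its width [3, 13]. Lower bounds on extension complexity in terms of treewidth are obtained in [1]. These are asymptotic, and do not say which nodes must share a part. Del Pia and Khajavirad [9] show that convexifying the completions of the maximal edges is exact if and only if the hypergraph is $\alpha$-acyclic, which concerns one particular family of parts. For the Sherali–Adams hierarchy, treewidth does not determine the first exact level [12].

Recently, Zambrini Cruzeiro and Gisin [14] showed that a facet Bell inequality in which one party has $k$ binary measurements involves at most $2^k-k$ measurements of the other party, and that this is attained. When all outcomes are binary, their polytope is the Boolean quadric polytope of a complete bipartite graph. We will see that a logarithmic threshold of this kind governs arbitrary graphs.

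In Section 2, we translate decomposability into a statement on the supports of facets. In Section 3, we prove that every graph has a tree decomposition whose bags lie in supports of facets (Theorem 1). Thus the parts of any decomposition of $\mathrm{QP}_G$ contain the parts of a decomposition obtained by adding product variables and applying Theorem A repeatedly.

In Section 4, we consider well-connected hypergraphs. For arbitrary rank, we show that sufficiently many disjoint connected dominating sets force one part to contain nearly all nodes (Theorem 2). For graphs, logarithmically many such sets force one part to contain all nodes (Theorem 3). In particular, for an absolute constant $c$, every $c\log^3 n$-connected graph on $n\ge2$ nodes is indecomposable. Theorems 1 and 3 are proved for graphs only.

## 2 Decomposability and the supports of facets

Denote by $L_G$ the space of functions on $\{0,1\}^V$ of the form

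$$f(x)=a_0+\sum_{v\in V}a_vx_v+\sum_{e\in E}a_e\prod_{v\in e}x_v .$$

The monomials are linearly independent, so $\mathrm{MP}_G$ is full-dimensional. We identify $f$ with the inequality $a_0+\sum a_vz_v+\sum a_ez_e\ge0$, which is valid for $\mathrm{MP}_G$ exactly when $f$ is nonnegative. If the inequality is facet-defining, we call $f$ a *facet* of $G$. Every nonnegative $f\in L_G$ is a nonnegative combination of facets.

A *root* of $f$ is a binary point at which $f$ vanishes. The *support* $\operatorname{supp}f$ is the set of nodes on which $f$ depends. Equivalently, it is the set of nodes occurring in a monomial with nonzero coefficient.

**Lemma 1.** *Section hypergraphs $G[V_j]$, $j\in J$, covering $G$ form a decomposition if and only if the support of every facet of $G$ is contained in some $V_j$.*

*Proof.* The right-hand side of (1) is defined by the nonnegative functions in $L_G$ whose support lies in some $V_j$. Finitely many of them suffice. A finite system of valid inequalities describes a full-dimensional polytope if and only if it contains a positive multiple of every facet. □

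We call $X\subseteq\{0,1\}^V$ a *face set* if it is the set of roots of a nonnegative function in $L_G$. Intersections of face sets are face sets. Each of the following conditions defines a face set, through the function shown next to it:

- $x_v=0$, through $x_v$;
- $x$ is constant on an edge $e$, through $\sum_{v\in e}x_v-|e|\prod_{v\in e}x_v$;
- $x_u\le x_v$ for an edge $\{u,v\}$, through $x_u(1-x_v)$;
- $x_ux_v=0$ for an edge $\{u,v\}$, through $x_ux_v$.

In particular, we may require $x$ to be constant on any set that induces a connected section hypergraph. The next lemma is a form of the standard lifting argument.

**Lemma 2.** *(i) Let $X$ be a face set, let $f\in L_G$ be nonnegative on $X$, and let $p\in X$ satisfy $f(p)>0$. Then there is a facet $g$ of $G$ with $g(p)=f(p)$ that vanishes at every root of $f$ in $X$.*

*(ii) The support of a facet of $G[U]$ is contained in the support of a facet of $G$.*

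*Proof.* (i) Let $h\in L_G$ be nonnegative with root set $X$. For large $M$, the function $f+Mh$ is nonnegative, and hence a sum of facets. Each summand vanishes at all roots of $f+Mh$. One of them is positive at $p$, and we rescale it.

(ii) Apply (i) to a facet $f$ of $G[U]$, with $X=\{x:x_v=0 \text{ for } v\notin U\}$. The restriction of $g$ to $X$ is a nonzero element of $L_{G[U]}$ vanishing at all roots of $f$. It is therefore a nonzero multiple of $f$. □

After a connected set has been treated as a single variable, we need to know which of its nodes the lifted facet uses. For graphs, the following lemma provides this information. We write $\mathbf 1_A$ for the incidence vector of $A$. Two disjoint node sets are *adjacent* if an edge joins them.

**Lemma 3.** *Let $G$ be a graph, let $g\in L_G$ be nonnegative, and let $T\subseteq V$. For each connected component $K$ of $G[T\cap\operatorname{supp}g]$ and each $x\in\{0,1\}^{V\setminus T}$, define*

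$$\varphi_K(x)=g(\mathbf 1_K,x)-g(0,x),$$

*where the first argument of $g$ lists the coordinates in $T$. Then:*

*(i) $\varphi_K$ is affine and depends only on neighbors of $K$.*

*(ii) $\sum_K\varphi_K(x)=g(\mathbf 1_T,x)-g(0,x)$.*

*(iii) $\varphi_K(x)\ge0$ if $(0,x)$ is a root of $g$, and $\varphi_K(x)\le0$ if $(\mathbf 1_T,x)$ is a root of $g$.*

*Proof.* Part (i) holds because $g$ is quadratic and its quadratic terms correspond to edges. No monomial of $g$ contains both a node of $K$ and a node of $T\setminus K$. Hence $\varphi_K(x)=g(\mathbf 1_{A\cup K},x)-g(\mathbf 1_A,x)$ for every $A\subseteq T\setminus K$. Adding the components one at a time gives (ii). The choices $A=\emptyset$ and $A=T\setminus K$ give (iii). □

## 3 Decompositions of the Boolean quadric polytope and tree decompositions

Throughout this section, $G$ is a graph, and $N(C)$ is the set of nodes outside $C$ with a neighbor in $C$. Recall that a *tree decomposition* of $G$ assigns a *bag* of nodes to each vertex of a tree. Every edge must lie in a bag, and the bags containing a given node must form a nonempty subtree. The *treewidth* $\operatorname{tw}(G)$ is the least possible size of a largest bag, minus one.

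We construct the bags by enlarging a cycle one path at a time. A similar device shows that every bramble of order at least three is met by a cycle [4]. Our task is to place each bag inside the support of a facet, whatever chords the cycle may have.

### 3.1 Facets from a cycle and a connected set

Let $k=2m+1\ge3$. For $(y,t)\in\{0,1\}^k\times\{0,1\}$, with indices taken modulo $k$, define

$$\omega(y,t)=\sum_{i=1}^k y_iy_{i+1}+(1-t)\Big(m-\sum_{i=1}^k y_i\Big).$$

Under the usual correspondence with cut polytopes [10], and up to switching, this is the bicycle odd wheel inequality of Barahona and Mahjoub [2]. We include a proof of the properties that we need. Put $A_i=\{i+2,i+4,\dots,i+2m\}$, and note that $(\mathbf 1_{A_i},t)$ is a root of $\omega$ for both values of $t$.

**Lemma 4.** *The function $\omega$ is nonnegative. Moreover:*

*(i) An affine function of $y$ that vanishes at every $\mathbf 1_{A_i}$ is a multiple of $m-\sum_i y_i$.*

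*(ii) A multilinear polynomial of degree at most two that vanishes at every root of $\omega$ is a multiple of $\omega$.*

*Proof.* The sum $\sum_i y_i(1-y_{i+1})$ counts the indices at which a run of ones ends. It is at most $m$, so $\omega\ge0$.

The set $A_{i+2}$ arises from $A_i$ by exchanging $i+2$ for $i+1$. Hence an affine function as in (i) has equal coefficients, which proves (i).

Let $g$ be as in (ii). The function $g(\cdot,1)$ vanishes on the empty set, on singletons, and on nonconsecutive pairs. Thus $g(y,1)=\sum_i c_iy_iy_{i+1}$. By (i), $g(y,0)-g(y,1)=\lambda(m-\sum_i y_i)$ for some $\lambda$. Finally, $(\mathbf 1_{A_i\cup\{i+1\}},0)$ is a root of $\omega$, which gives $c_{i+1}=\lambda$. □

**Proposition 1.** *Let $C\subseteq V$ be connected, and suppose that $S=N(C)$ has at least three nodes and lies on a cycle $Z$ of $G-C$. Let $u_1,u_2$ be consecutive in the cyclic order of $S$ along $Z$. Then there is a path $Q$ in $G[C]$, from a neighbor of $u_1$ to a neighbor of $u_2$, such that $S\cup V(Q)$ is contained in the support of a facet of $G$.*

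*Proof.* Let $k=2m+1$ be the largest odd integer with $k\le|S|$. List $S$ in cyclic order as $u_1,\dots,u_k$ if $|S|$ is odd, and as $u_1,\dots,u_k,v$ otherwise. Partition $Z$ in the first case, and $Z-v$ in the second, into subpaths $B_1,\dots,B_k$ with $u_i\in B_i$. In the second case, $v$ is adjacent to $B_1$, $B_k$ and $C$.

Let $X$ be the face set on which $x$ has a constant value $y_i$ on each $B_i$, has a constant value $t$ on $C$, and is zero outside $V(Z)\cup C$. The restriction of $g\in L_G$ to $X$ is a quadratic polynomial in $y$, $t$ and, if $v$ is present, $x_v$. The products that can occur are exactly those of variables belonging to adjacent sets. Since $u_i$ is the only node of $B_i$ with a neighbor in $C$,

$$\text{if } ty_i \text{ has a nonzero coefficient in } g|_X, \text{ then } u_i\in\operatorname{supp}g. \tag{2}$$

We construct a facet $g$ with $S\subseteq\operatorname{supp}g$, together with a set $X'\subseteq X$, parametrized by $(y,t)$, on which $g=\omega$. Three cases arise.

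(a) *$|S|$ is odd.* Apply Lemma 2(i) to $\omega$ and any point of $X$ at which $\omega$ is positive. By Lemma 4(ii), the resulting facet equals $\omega$ on $X'=X$. By (2), its support contains $S$.

(b) *$|S|$ is even, and $B_1$, $B_k$ are adjacent.* Consider

$$f=\omega+x_v(2-t-y_1-y_k).$$

The last term is at least $-1$, and it is negative only if $t=y_1=y_k=1$, in which case $\omega\ge1$. Thus $f\ge0$ on $X$. Apply Lemma 2(i) at a point with $x_v=0$ and $\omega>0$. By Lemma 4(ii), the facet $g$ equals $\omega$ on $X'=X\cap\{x_v=0\}$. By (2), all $u_i$ lie in its support.

Now let $t=y_1=y_k=1$, and let all other $y_i$ be zero. Then $g=1$ for $x_v=0$, while $x_v=1$ gives a root of $f$, and hence of $g$. So $v\in\operatorname{supp}g$.

(c) *$|S|$ is even, and $B_1$, $B_k$ are not adjacent.* Consider

$$f=\omega-y_ky_1+y_k(1-x_v)+x_vy_1 .$$

The product $y_ky_1$ cancels, so $f$ is the restriction of a function in $L_G$. We have $f\ge\omega$, with equality on each of the sets

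$$X'=X\cap\{x_v=y_k\},\qquad X''=X\cap\{x_v=1-y_1\}.$$

Apply Lemma 2(i) at the point with $t=x_v=y_{k-1}=y_k=1$ and all other $y_i$ zero. This point lies in $X'\cap X''$ and has $\omega=1$. By Lemma 4(ii), $g=\omega$ on both sets.

The identity on $X'$ shows that $ty_i$ has coefficient one in $g|_X$ for $i\ne k$. The identity on $X''$ shows the same for $i\neq1$. Hence all $u_i$ lie in the support. Moreover, $y_ky_1$ does not occur in $g|_X$, but it does occur after the substitution $x_v=y_k$. Thus $x_vy_1$ occurs in $g|_X$, and $v\in\operatorname{supp}g$.

It remains to find $Q$. Apply Lemma 3 with $T=C$, and restrict the coordinates outside $C$ as in $X'$. Each $\varphi_K$ becomes an affine function of $y$, which vanishes at every $\mathbf 1_{A_i}$ by Lemma 3(iii). By Lemma 4(i), $\varphi_K=\lambda_K(\sum_i y_i-m)$. By Lemma 3(ii), $\sum_K\lambda_K=1$.

Choose $K$ with $\lambda_K\ne0$. Then $\varphi_K$ depends on $y_1$ and on $y_2$. On $X'$, these two variables determine only the coordinates in $B_1$ and $B_2$, because $k\ge3$. By Lemma 3(i), $K$ is adjacent to $B_1$ and $B_2$, and hence to $u_1$ and $u_2$. Since $K$ is connected and lies in $\operatorname{supp}g$, it contains the required path. □

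### 3.2 A necessary condition for decomposability

**Theorem 1.** *Every graph $G$ with $n\ge1$ nodes has a tree decomposition with at most $n$ bags, each of which is contained in the support of a facet of $\mathrm{QP}_G$.*

*Proof.* Call a nonempty connected set $C$ *admissible* if $S=N(C)$ satisfies one of the following conditions:

- $|S|\le1$;
- $|S|=2$, and the two nodes are joined by a path in $G-C$;
- $|S|\ge3$, and $S$ lies on a cycle of $G-C$.

We claim that every admissible $C$ has a nonempty subset $Q$ such that $S\cup Q$ lies in the support of a facet, and every component $C'$ of $G[C\setminus Q]$ is admissible. Since $N(C')\subseteq S\cup Q$, the second property holds whenever $S\cup Q$ is a single node, is an edge, or lies on a cycle that avoids $C\setminus Q$.

If $S=\emptyset$, let $Q=\{v\}$ for any $v\in C$. If $S=\{u\}$, let $Q=\{v\}$ for a neighbor $v\in C$ of $u$. The functions $x_v$ and $x_ux_v$, respectively, are facets of $G[S\cup Q]$, so Lemma 2(ii) applies.

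If $S=\{u_1,u_2\}$, take a shortest path between these nodes in $G-C$. Also take a shortest path between them among those with a nonempty interior contained in $C$, and let $Q$ be its interior. No interior node of the first path has a neighbor in $C$, so the two paths form a chordless cycle. The Boolean quadric polytope of a cycle has a facet involving all its nodes, namely any odd-cycle inequality [11]. Again Lemma 2(ii) applies.

If $|S|\ge3$, let $Z$ be a cycle of $G-C$ through $S$, and let $Q$ be the node set of the path given by Proposition 1. One arc of $Z$ between $u_1$ and $u_2$ has no interior node in $S$. Replacing this arc by the path through $Q$ gives a cycle that contains $S\cup Q$ and avoids $C\setminus Q$. This proves the claim.

We now show, by induction on $|C|$, that for admissible $C$ the graph $G[C\cup N(C)]$ has a tree decomposition with at most $|C|$ bags, all inside supports of facets of $G$, whose root bag contains $N(C)$. Take $S\cup Q$ as the root bag. For each component $C'$ of $G[C\setminus Q]$, attach to it the root of the tree decomposition obtained for $C'$.

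Every edge of $G[C\cup S]$ lies in $S\cup Q$ or in some $C'\cup N(C')$. The latter set meets the remaining bags only within $N(C')$, which lies in both the root bag and the attached root. We therefore obtain a tree decomposition, and it has at most $1+|C\setminus Q|\le|C|$ bags.

Finally, the components of $G$ are admissible, and we join their trees arbitrarily. □

**Corollary 1.** *Suppose that a graph $G$ has a decomposition with parts $V_j$, $j\in J$. Then $G$ has a tree decomposition with at most $n$ bags, each contained in a part. It can be computed in polynomial time from $G$ and the list of parts. In particular,*

$$\max_{j\in J}|V_j|\ge\operatorname{tw}(G)+1.$$

*Proof.* Existence follows from Theorem 1 and Lemma 1. To compute the bags, follow the proof of Theorem 1, keeping track of the cycles. The choice of $Q$ is explicit when $|S|\le2$. When $|S|\ge3$, search each part $V_j\supseteq S$ for a path in $G[C\cap V_j]$ from a neighbor of $u_1$ to a neighbor of $u_2$. Proposition 1 and Lemma 1 guarantee that one exists, and any such path preserves admissibility. □

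To interpret this result, add to $G$ as edges all subsets of the bags with at least two nodes. Apply Theorem A at the leaves of the tree, one at a time. This decomposes the enlarged hypergraph into at most $n$ complete hypergraphs, each inside one of the original parts. For graphs, sparse intersections can thus save product variables, but they never give a smaller largest part than Theorem A does once such variables are allowed.

**Example 1.** Glue copies of the complete graph $K_k$, $k\ge3$, along edges in a tree-like manner. By Theorem A, the copies form a decomposition. The treewidth is $k-1$, so the bound in Corollary 1 is attained.

The analogue of Theorem 1 for cut polytopes is false. All facets of the cut polytope of $K_4$ are supported on triangles [2], whereas $\operatorname{tw}(K_4)=3$. ◇

## 4 Decomposability of Multilinear sets with well-connected hypergraphs

A nonempty set $T$ is a *connected dominating set* of a hypergraph $G$ if $G[T]$ is connected and $G[T\cup\{v\}]$ is connected for every node $v$. For graphs, this is the usual notion. Let $d(G)$ be the largest number of pair-wise disjoint connected dominating sets. This number is related to node connectivity by a result of Censor-Hillel, Ghaffari, Giakkoupis, Haeupler and Kuhn. All logarithms are to base two.

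**Theorem B** ([5]). *There is a constant $c_0>0$ such that every $k$-connected graph $G$ with $n\ge2$ nodes satisfies $d(G)\ge c_0k/\log^2n$.*

### 4.1 Multilinear sets of arbitrary degree

The idea is to treat each connected dominating set as one binary variable, and to reserve one setting of these variables for each remaining node.

**Theorem 2.** *Let $G$ be a rank-$r$ hypergraph with $n$ nodes, let $s=r+\lceil\log n\rceil$, and let $T_1,\dots,T_s$ be disjoint connected dominating sets. Then the support of some facet of $G$ contains $W=V\setminus\bigcup_iT_i$. Consequently, if $d(G)\ge s$, every decomposition of $G$ has a part with at least $(1-s/d(G))\,n$ nodes.*

*Proof.* Let $X$ be the face set on which $x$ has a constant value $y_i$ on each $T_i$. On $X$, the monomial of a node or edge contained in $\bigcup_iT_i$ becomes a product $\prod_{i\in I}y_i$. Choose an inclusion-wise maximal set $I$ arising in this way. Since $|I|\le r$, there are distinct vectors $c^w\in\{0,1\}^s$, $w\in W$, whose coordinates in $I$ equal one.

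For all $w\in W$ and all $i$, some edge containing $w$ lies in $T_i\cup\{w\}$. Its monomial equals $x_wy_i$ on $X$. Hence

$$f(y,x_W)=\prod_{i\in I}y_i+\sum_{w\in W}x_w\big(\|y-c^w\|_1-1\big)$$

is the restriction to $X$ of a function in $L_G$. A term of the sum is negative only if $y=c^w$. This happens for at most one $w$, and then the product equals one. So $f\ge0$.

Apply Lemma 2(i) at the point with $y=(1,\dots,1)$ and $x_W=0$, obtaining a facet $g$. The polynomial $g(y,0)$ vanishes whenever $y_i=0$ for some $i\in I$. Each of its monomials therefore contains all $y_i$ with $i\in I$. By the maximality of $I$, we get $g(y,0)=\prod_{i\in I}y_i$.

It follows that $g(c^w,0)=1$, whereas $(c^w,\mathbf 1_{\{w\}})$ is a root of $f$, and hence of $g$. Thus $W\subseteq\operatorname{supp}g$. For the last statement, take the $s$ smallest of $d(G)$ disjoint connected dominating sets and use Lemma 1. □

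Theorem B can be applied to the graph formed by the edges of cardinality two. If this graph is $k$-connected, every decomposition of $G$ has a part that misses at most a fraction $O((r+\log n)\log^2n/k)$ of the nodes.

### 4.2 A sufficient condition for indecomposability of the Boolean quadric polytope

Theorem 2 does not exclude proper decompositions, since the facet may avoid some nodes of the sets $T_i$. One can shrink these sets until all their nodes are needed, but the discarded nodes may then no longer be dominated. We resolve this with a fixed set $R$ of intermediate nodes. The shrunken sets need only be adjacent to $R$, and all other nodes read their values through $R$.

**Theorem 3.** *Let $G$ be a graph with $n$ nodes and $d(G)\ge8\lceil\log n\rceil+2$. Then $\mathrm{QP}_G$ has a facet whose support is $V$. In particular, $G$ is indecomposable.*

*Proof.* Let $s=\lceil\log n\rceil$. Since $n\ge d(G)\ge 8s+2$, we have $s\ge4$. Assign distinct codes $c(v)\in\{0,1\}^s$ to the nodes.

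*Labels.* Define a set of $6s+2$ labels by

$$H=\{\mu_1,\mu_2\}\cup H_0\cup H_1\cup H_2,\qquad H_j=\{j\}\times\{1,\dots,s\}\times\{0,1\}.$$

The following pairs of labels are said to *conflict*:

- $(j,i,0)$ and $(j,i,1)$, for all $j$ and $i$;
- any label in $H_1$ and any label in $H_2\cup\{\mu_2\}$;
- any label in $H_2$ and the label $\mu_1$.

A set $Y\subseteq H$ is *feasible* if it contains no conflicting pair. Every maximal feasible set has at least $s+2$ elements. For a node $v$, put

$$A_j(v)=\{(j,i,c_i(v)):1\le i\le s\}.$$

For each $j$, a feasible set contains $A_j(v)$ for at most one $v$.

*Partition of the nodes.* Name $8s+2$ disjoint connected dominating sets $D_h$, $h\in H$, and $R_a$, $a\in H_0$. Let $R=\bigcup_aR_a$. For $u\in R_a$, put $a(u)=a$ and

$$Y_j(u)=\{a(u),\mu_j\}\cup A_j(u),\qquad j=1,2.$$

These are feasible sets of size $s+2$. Choose nonempty sets $T_h\subseteq D_h$, $h\in H$, of minimum total size subject to the following conditions:

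(a) each $T_h$ is connected;

(b) the sets $T_h$ are pair-wise adjacent;

(c) each $u\in R$ has a neighbor in $T_h$ for all $h\in Y_1(u)\cup Y_2(u)$.

The sets $D_h$ satisfy these conditions, so the choice is possible. Let $W$ be the set of nodes outside $R$ and outside all $T_h$. For $w\in W$ and each $a\in A_0(w)$, choose a neighbor of $w$ in $R_a$. Denote the set of these $s$ neighbors by $P(w)$.

*A valid inequality on a face.* We write a point that is constant on every $T_h$ as $(Y,U)$. Here $Y\subseteq H$ is the set of labels with value one, and $U\subseteq R\cup W$ is the set of other nodes with value one. Let $X$ consist of those points for which

- $Y$ is feasible;
- $a(u)\in Y$ for all $u\in U\cap R$;
- $P(w)\subseteq U$ for all $w\in U\cap W$.

By (a)–(c) and the choice of $P(w)$, this is a face set.

Let $q(N)=(N-3)(N-4)$, so that $q(|Y|)\ge0$ is a clique inequality of Padberg [11]. Put $\beta=q(s+2)=(s-1)(s-2)>0$. For $u\in R$, define the affine function

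$$\ell_u(Y)=(s-1)\,\big|\{\mu_1,\mu_2\}\setminus Y\big|-\big|Y\cap(A_1(u)\cup A_2(u))\big|.$$

By (b) and (c), the function

$$f(Y,U)=q(|Y|)+\beta\sum_{u\in U\cap R}\ell_u(Y)-\beta\,|U\cap W|$$

agrees on $X$ with a function in $L_G$.

**Claim 1.** *The function $f$ is nonnegative on $X$.*

*Proof of claim.* Let $(Y,U)\in X$. If $Y$ contains both $\mu_1$ and $\mu_2$, it avoids $H_1\cup H_2$, so $\ell_u(Y)=0$. If it contains neither, then $\ell_u(Y)\ge2(s-1)-s>0$. If it contains only $\mu_j$, then $\ell_u(Y)=s-1-|Y\cap A_j(u)|$.

Thus $\ell_u(Y)$ is negative for at most one $u\in U\cap R$. For that node, $\ell_u(Y)=-1$ and $Y\supseteq Y_j(u)$ for some $j$. Also, $w\in U\cap W$ implies $A_0(w)\subseteq Y$, so there is at most one such $w$. If neither such a $u$ nor such a $w$ exists, all terms of $f$ are nonnegative.

If only $u$ exists, then $|Y|\ge s+2$, so $q(|Y|)\ge\beta$. If both exist, then $|Y|\ge2s+1$, so $q(|Y|)\ge(2s-2)(2s-3)\ge2\beta$.

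Suppose that only $w$ exists. If $|Y|\ge s+2$, then again $q(|Y|)\ge\beta$. Otherwise $Y$ has at most one label outside $H_0$, and so $\ell_u(Y)\ge1$ for every $u\in R$. Since $P(w)\subseteq U$, the middle term of $f$ is then at least $\beta$. □

The following points of $X$ are roots of $f$:

(R1) $(Y,\emptyset)$, where $Y$ is feasible and $|Y|\in\{3,4\}$;

(R2) $(Y,U)$, where $Y$ is as in (R1), $\mu_1,\mu_2\in Y$, and $U\subseteq\{u\in R:a(u)\in Y\}$;

(R3) $(Y_j(u),\{u\})$, for $u\in R$ and $j=1,2$;

(R4) $(\{\mu_1,\mu_2\}\cup A_0(w),\ P(w)\cup\{w\})$, for $w\in W$.

By Lemma 2(i), there is a facet $g$ that vanishes at all these points and satisfies $g(\emptyset,\emptyset)=12$. We show that its support is $V$. We will use the following fact, which follows by exchanging one element of a three-element set for another:

$(*)$ *An affine function on the subsets $Y$ of a set with at least four elements, which vanishes whenever $|Y|=3$, is a multiple of $|Y|-3$.*

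**Claim 2.** *For every feasible $Y$, we have $g(Y,\emptyset)=q(|Y|)$.*

*Proof of claim.* Let $B$ be a maximal feasible set, and regard $g(\cdot,\emptyset)$ as a quadratic polynomial on the subsets of $B$. By (R1) and $(*)$, for each $h\in B$ there is a number $\lambda_h$ such that

$$g(Y\cup\{h\},\emptyset)-g(Y,\emptyset)=\lambda_h(|Y|-3),\qquad Y\subseteq B\setminus\{h\}.$$

The coefficient of the pair $\{h,h'\}$ equals both $\lambda_h$ and $\lambda_{h'}$. So all these numbers have a common value $\lambda$, and

$$g(Y,\emptyset)=12+\lambda\Big(\tbinom{|Y|}{2}-3|Y|\Big).$$

Setting $|Y|=3$ gives $\lambda=2$, which proves the claim. □

**Claim 3.** *The support of $g$ contains $R\cup W$.*

*Proof of claim.* For $u\in R$, Claim 2 gives $g(Y_1(u),\emptyset)=\beta$. Comparison with (R3) shows that $u\in\operatorname{supp}g$.

Let $w\in W$. For $A\subseteq A_0(w)$, put $\hat A=A\cup\{\mu_1,\mu_2\}$. Since $g$ is quadratic, for all $U\subseteq P(w)$ we can write

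$$g(\hat A,U)=g(\hat A,\emptyset)+\sum_{u\in U}\psi_u(A)+\sum_{\{u,u'\}\subseteq U}\gamma_{uu'},$$

where the $\psi_u$ are affine and the $\gamma_{uu'}$ are constants. By (R2), $\psi_u$ vanishes at $\{a(u)\}$, and at $\{a(u),a\}$ for every other $a\in A_0(w)$. Being affine, it vanishes at every $A$ containing $a(u)$. Applying (R2) with $A=\{a(u),a(u')\}$ and $U=\{u,u'\}$ then gives $\gamma_{uu'}=0$.

For $A=A_0(w)$, we conclude that $g(\hat A,P(w))=g(\hat A,\emptyset)=\beta$. Comparison with (R4) shows that $w\in\operatorname{supp}g$. □

**Claim 4.** *The support of $g$ contains $T_h$ for every $h\in H$.*

*Proof of claim.* Apply Lemma 3 with $T=T_h$. We regard each $\varphi_K$ as an affine function of $(Y,U)$, where $Y\subseteq H\setminus\{h\}$. By Claim 2,

$$\sum_K\varphi_K(\emptyset,\emptyset)=q(1)-q(0)<0.$$

Hence some component $K$ has $\varphi_K(\emptyset,\emptyset)=-3\lambda$ with $\lambda>0$. We examine the coefficients of this function.

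First, let $h'\ne h$ be a label that does not conflict with $h$. Take a maximal feasible set $B$ containing both. For every three-element set $Y\subseteq B\setminus\{h\}$, both $(Y,\emptyset)$ and $(Y\cup\{h\},\emptyset)$ are roots of $g$. So $\varphi_K(Y,\emptyset)=0$ by Lemma 3(iii). By $(*)$, the coefficient of $h'$ is $\lambda$.

Next, let $h'$ conflict with $h$. Choose two further labels $h_1,h_2\in H_0$ that conflict neither with each other nor with $h$ or $h'$. Then $(\{h',h_1,h_2\},\emptyset)$ is a root of $g$, so $\varphi_K$ is nonnegative there. The coefficient of $h'$ is therefore at least $3\lambda-2\lambda>0$.

Finally, let $u\in R$ and $h\in Y_j(u)$. By (R3) and Lemma 3(iii),

$$\varphi_K(Y_j(u)\setminus\{h\},\{u\})\le0<\lambda(s-2)=\varphi_K(Y_j(u)\setminus\{h\},\emptyset).$$

Hence the coefficient of $u$ is nonzero.

By Lemma 3(i), $K$ is adjacent to every $T_{h'}$ with $h'\ne h$, and to every $u\in R$ with $h\in Y_1(u)\cup Y_2(u)$. Replacing $T_h$ by $K$ thus preserves (a)–(c). By minimality, $T_h=K\subseteq\operatorname{supp}g$. □

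Claims 3 and 4 give $\operatorname{supp}g=V$. By Lemma 1, $G$ is indecomposable. □

**Corollary 2.** *There is a constant $c$ with the following property. Let $G$ be a graph, and let $U$ be a set of at least two nodes such that $G[U]$ has connectivity at least $c\log^3|U|$. Then $U$ lies in a single part of every decomposition of $G$. In particular, a graph with $n\ge2$ nodes that has a proper decomposition has connectivity less than $c\log^3n$.*

*Proof.* For large enough $c$, Theorem B shows that $G[U]$ satisfies the hypothesis of Theorem 3. The result follows from Lemmas 2(ii) and 1. □

In almost every graph on $n$ nodes, any two nodes have at least $n/5$ common neighbors. Hence almost every graph is indecomposable.

### 4.3 Tightness

To show that logarithmically many dominating sets are needed, we sharpen Theorem 4 of [6], which has $2^\kappa$ in place of $\kappa+1$ below. The argument is the one used for Bell inequalities in [14].

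**Proposition 2.** *Let $G_j$, $j\in J$, be section hypergraphs covering $G$, whose pair-wise intersections all equal $\bar G$. Suppose that $\kappa$ edges must be added to make $\bar G$ complete, and that $|J|\ge\kappa+1$. Then the unions of $\kappa+1$ of the hypergraphs $G_j$ form a decomposition of $G$.*

*Proof.* Obtain $G'$ and $G'_j$ by adding the $\kappa$ missing edges to $G$ and $G_j$. Let $z$ be a point whose projection onto each of the stated unions lies in the corresponding Multilinear polytope. Let $F_j\subseteq\mathbb R^\kappa$ be the set of values of the new variables that extend the projection of $z$ onto $G_j$ to a point of $\mathrm{MP}_{G'_j}$.

The sets $F_j$ are convex. Any $\kappa+1$ of them intersect: write the projection of $z$ onto the corresponding union as a convex combination of binary points, and average the new monomials with the same weights. By Helly's theorem, all $F_j$ have a common point $\zeta$. Theorem A gives $(z,\zeta)\in\mathrm{MP}_{G'}$, and so $z\in\mathrm{MP}_G$. □

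**Example 2.** Let $n\ge4$ and $k=\lfloor\log n\rfloor$. Join a clique on $k$ nodes completely to a stable set on $n-k$ nodes. The resulting graph $G$ is $k$-connected. Each clique node is a connected dominating set, so $d(G)\ge k$.

Let each $G_j$ consist of the clique and one further node. Then

$$\kappa+1=2^k-k-\tbinom k2<n-k,$$

and Proposition 2 gives a proper decomposition. Thus the bound in Theorem 3 is tight up to a constant factor, and the connectivity bound in Corollary 2 cannot be reduced to $\lfloor\log n\rfloor$. ◇

We close with two open questions. The first is whether connectivity $O(\log n)$ already forces a graph to be indecomposable. The second is whether Theorems 1 and 3 extend to hypergraphs of higher rank. Our proofs use in an essential way that a quadratic function is determined, up to scaling, by the roots we prescribe, and this fails when monomials of higher degree are present.

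## References

[1] P. Aboulker, S. Fiorini, T. Huynh, M. Macchia, and J. Seif. Extension complexity of the correlation polytope. *Operations Research Letters*, 47:47–51, 2019.

[2] F. Barahona and A.R. Mahjoub. On the cut polytope. *Mathematical Programming*, 36:157–173, 1986.

[3] D. Bienstock and G. Muñoz. LP formulations for polynomial optimization problems. *SIAM Journal on Optimization*, 28:1121–1150, 2018.

[4] E. Birmelé, J.A. Bondy, and B.A. Reed. Brambles, prisms and grids. In *Graph Theory in Paris*, pages 37–44. Birkhäuser, 2007.

[5] K. Censor-Hillel, M. Ghaffari, G. Giakkoupis, B. Haeupler, and F. Kuhn. Tight bounds on vertex connectivity under sampling. *ACM Transactions on Algorithms*, 13(2), 2017.

[6] A. Del Pia and A. Khajavirad. On decomposability of Multilinear sets. *Mathematical Programming*, 170:387–415, 2018.

[7] A. Del Pia and A. Khajavirad. The multilinear polytope for acyclic hypergraphs. *SIAM Journal on Optimization*, 28:1049–1076, 2018.

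[8] A. Del Pia and A. Khajavirad. A polynomial-size extended formulation for the multilinear polytope of beta-acyclic hypergraphs. arXiv:2212.11239, 2022.

[9] A. Del Pia and A. Khajavirad. The complete edge relaxation for binary polynomial optimization. arXiv:2507.12831, 2025.

[10] C. De Simone. The cut polytope and the Boolean quadric polytope. *Discrete Mathematics*, 79:71–75, 1990.

[11] M. Padberg. The Boolean quadric polytope: Some characteristics, facets and relatives. *Mathematical Programming*, 45:139–172, 1989.

[12] M. Rowland, A. Pacchiano, and A. Weller. Conditions beyond treewidth for tightness of higher-order LP relaxations. In *Proceedings of AISTATS*, 2017.

[13] M.J. Wainwright and M.I. Jordan. Treewidth-based conditions for exactness of the Sherali–Adams and Lasserre relaxations. Technical Report 671, Department of Statistics, University of California, Berkeley, 2004.

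[14] E. Zambrini Cruzeiro and N. Gisin. How many settings can a tight Bell inequality require? arXiv:2611.37893, 2026.
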